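# A Short Proof of the Representation Theorem for Quasipolyhedral Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function on $\mathbb R^n$ is quasipolyhedral when its epigraph meets every polytope in a polytope. Fajardo proved that the epigraph of a proper quasipolyhedral function is the solution set of a locally polyhedral linear system which has only finitely many active inequalities over each polytope contained in the effective domain. We give a short proof of this theorem, with no restriction on the dimension of the domain. We describe the intersections of the epigraph with growing cubes by arbitrary finite systems, and we keep an inequality when it is valid on the whole epigraph and strict on the part lying in the previous open cube. One induction shows that enough inequalities are kept. We also prove directly Fajardo's converse for proper lower semi-continuous convex functions, under the same boundary condition on the domain.

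*Keywords:* Linear semi-infinite systems, locally polyhedral systems, quasipolyhedral sets, quasipolyhedral functions

## 1. Introduction

Consider the problem

$$(\mathrm P)\qquad \min\ g(x)\quad \text{s.t.}\quad f(x)\le 0,$$

where $g$ is convex and $f$ is a supremum of affine functions, possibly infinitely many. To treat (P) by an active set method, one would like a description of $f$ by linear inequalities with two properties. Only finitely many of them should be active in the region being explored, and the active ones should determine the feasible directions of the epigraph. Systems with the second property are called *locally polyhedral* (LOP).

The sets that arise here, whose intersections with polytopes are polytopes, were studied by Klee [6] under the name *boundedly polyhedral*; see also Soltan [8]. In semi-infinite programming they are called *quasipolyhedral*. LOP systems are the subject of Anderson, Goberna and López [1], and every non-empty quasipolyhedral set is the solution set of such a system [4, Th. 5.11]. Finite-valued quasipolyhedral functions were treated by Fajardo, López and Puente [3].

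The main theorem of Fajardo [2, Th. 3.3] states that every proper quasipolyhedral function has a LOP representation with finitely many active indices over each polytope in its domain. The finiteness is not a consequence of the LOP property (Example 3.2). A converse, under a condition at the relative boundary of the domain, is [2, Th. 3.4].

The proof in [2] is the only one of the full statement that we know. It takes minimal representations of polyhedral truncations of $f$ and shows, through subdifferentials and extreme rays of normal cones, that the relevant facets persist from one truncation to the next. It then identifies the solution set by tangent half-spaces and Farkas' lemma, and obtains the LOP property from a criterion for tight systems. A second proposition reduces the case of a lower-dimensional domain to the full-dimensional one.

In this paper we retain from [2] the exhaustion of the epigraph by cubes, and replace the remaining steps by a selection rule and one induction along line segments. The rule makes finiteness automatic, and the induction gives both the solution set and the LOP property. Faces, minimal representations, separation and duality are not used, and all dimensions are treated together. The only result about polytopes that we quote is the Minkowski–Weyl theorem [7, Th. 19.1]: *a subset of $\mathbb R^p$ is the convex hull of a finite set if and only if it is the bounded solution set of a finite system of linear inequalities.* Such sets are called *polytopes*; the empty set is allowed.

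The paper is organized as follows. Section 2 contains the construction, for an arbitrary non-empty quasipolyhedral set. Section 3 applies it to epigraphs and proves the converse.

We use the following notation. The open unit ball of the Chebyshev norm is $\mathbb B_\infty$. We write $\operatorname{cone}X$ for the convex cone generated by $X$, with $\operatorname{cone}\emptyset=\{0\}$, and $X^\circ:=\{w\mid \langle c,w\rangle\le0 \text{ for all } c\in X\}$. The symbols $\operatorname{cl}$, $\operatorname{aff}$, $\operatorname{rint}$ and $\operatorname{rbd}$ denote closure, affine hull, relative interior and relative boundary. For $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ we put $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$ and $\operatorname{epi}f:=\{(x,\alpha)\in\mathbb R^{n+1}\mid f(x)\le\alpha\}$, and $f$ is *proper* if $\operatorname{dom}f\neq\emptyset$. Lower semi-continuous is abbreviated to lsc.

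## 2. Quasipolyhedral sets

**Definition 2.1.** A set $C\subset\mathbb R^p$ is *quasipolyhedral* if its intersection with every polytope is a polytope.

Such a set is closed and convex, because its intersection with every closed cube is.

We identify the inequality $\langle c,z\rangle\le d$ with the affine function $\ell(z)=\langle c,z\rangle-d$, and call it *active* at $z$ if $\ell(z)=0$. Let $z$ belong to the solution set $F$ of a system of such inequalities. The *active cone* $A(z)$ is the convex cone generated by the vectors $c$ of the inequalities active at $z$. The *cone of feasible directions* is

$$D_F(z):=\{w\mid z+\varepsilon w\in F\text{ for some }\varepsilon>0\}.$$

By convexity, $\varepsilon$ can be taken as small as we wish. Clearly $D_F(z)\subset A(z)^\circ$.

**Definition 2.2.** A system with non-empty solution set $F$ is *locally polyhedral* (LOP) if $A(z)^\circ=D_F(z)$ for all $z\in F$.

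Every consistent finite system is LOP. Indeed, along a short step from $z$ in a direction $w\in A(z)^\circ$, the active functions do not increase and the finitely many others stay negative.

**Theorem 2.3.** *Every non-empty quasipolyhedral set $C\subset\mathbb R^p$ is the solution set of a LOP system such that, for each bounded set $G\subset C$, only finitely many inequalities are active at some point of $G$.*

**Proof.** Fix $z_0\in C$. Put $C_0:=\emptyset$ and, for $r=1,2,\dots$,

$$U_r:=z_0+r\mathbb B_\infty,\qquad C_r:=C\cap U_r .$$

Let $\Sigma_r$ be any finite system of non-constant affine functions whose solution set is the polytope $C\cap\operatorname{cl}U_r$. Define

$$\sigma_r:=\{\ell\in\Sigma_r\mid \ell\le0\text{ on }C\ \text{ and }\ \ell<0\text{ on }C_{r-1}\},\tag{1}$$

and let $\sigma_{\le r}:=\sigma_1\cup\dots\cup\sigma_r$ and $\sigma:=\bigcup_{r\ge1}\sigma_r$. By (1), every point of $C$ solves $\sigma$, and any inequality of $\sigma$ that is active at a point of $C_r$ belongs to the finite set $\sigma_{\le r}$. Each bounded subset of $C$ lies in some $C_r$, so the finiteness assertion holds.

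We show by induction on $r$ that

$$u\text{ solves }\sigma_{\le r}\ \text{ and }\ z\in C_r\quad\Longrightarrow\quad u-z\in D_C(z).\tag{2}$$

For $r=0$ there is nothing to prove. Let $r\ge1$, and let $u$ and $z$ be as in (2). Since the finite system $\Sigma_r$ is LOP and its solutions lie in $C$, it suffices to show that $\ell(u)\le0$ for every $\ell\in\Sigma_r$ active at $z$. Suppose instead that $\ell\in\Sigma_r$ and $\ell(z)=0<\ell(u)$.

- If $y\in C$, then $z+\varepsilon(y-z)\in C_r$ for small $\varepsilon>0$, because $C$ is convex and $U_r$ is open. Evaluating $\ell$ at this point gives $\varepsilon\ell(y)\le0$. Hence $\ell\le0$ on $C$.
- If $y\in C_{r-1}$, the induction hypothesis gives $y+\varepsilon(u-y)\in C$ for some $\varepsilon\in(0,1)$. By the previous item, $(1-\varepsilon)\ell(y)\le-\varepsilon\ell(u)<0$. Hence $\ell<0$ on $C_{r-1}$.

Thus $\ell\in\sigma_r$, which is impossible because $u$ solves $\sigma_r$. This proves (2).

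Let $u$ solve $\sigma$, and let $z$ be a point of $C$ nearest to $u$. By (2), a short step from $z$ towards $u$ stays in $C$, so $u=z$. Therefore the solution set of $\sigma$ is $C$.

Finally, let $z\in C_r$ and $w\in A(z)^\circ$. Since the finite system $\sigma_{\le r}$ is LOP, $u:=z+\varepsilon w$ solves it for some $\varepsilon>0$. By (2), $w\in D_C(z)$. Hence $\sigma$ is LOP. $\square$

## 3. Characterizing proper quasipolyhedral functions

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper lsc convex function. As in [2], $f$ is *quasipolyhedral* if $\operatorname{epi}f$ is a quasipolyhedral set, and a *representation* of $f$ is a system

$$\sigma=\{\langle a_t,x\rangle-x_{n+1}\le b_t,\ t\in T_1;\ \ \langle c_t,x\rangle\le d_t,\ t\in T_2\}\tag{3}$$

whose solution set is $\operatorname{epi}f$. For $x\in\operatorname{dom}f$, the indices active at $(x,f(x))$ form the sets

$$T_1(x):=\{t\in T_1\mid \langle a_t,x\rangle-b_t=f(x)\},\qquad T_2(x):=\{t\in T_2\mid\langle c_t,x\rangle=d_t\}.$$

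For $K\subset\operatorname{dom}f$ we write $T_i(K):=\bigcup_{x\in K}T_i(x)$, $i=1,2$.

We can now prove the main theorem, which is [2, Th. 3.3] and includes [2, Props. 3.1 and 3.2].

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper lsc convex function. If $f$ is quasipolyhedral, then it has a LOP representation (3) such that, for every non-empty polytope $P\subset\operatorname{dom}f$, the set $T_1(P)$ is non-empty and finite and the set $T_2(P)$ is finite.*

**Proof.** Apply Theorem 2.3 to $C=\operatorname{epi}f$. In each of the resulting inequalities the coefficient of $x_{n+1}$ is non-positive, since $\operatorname{epi}f$ contains an upward vertical half-line. Multiplying the inequalities by positive constants, which changes neither the active indices nor the active cones, we obtain a LOP system of the form (3).

Let $P\subset\operatorname{dom}f$ be the convex hull of $v_1,\dots,v_m$. On $P$, the function $f$ is bounded above by $\max_i f(v_i)$, by convexity, and is bounded below, by lower semi-continuity. Thus $\{(x,f(x))\mid x\in P\}$ is a bounded subset of $C$, and $T_1(P)$ and $T_2(P)$ are finite.

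If $T_1(x)$ were empty for some $x\in P$, the vector $(0,-1)$ would be orthogonal to the active cone at $(x,f(x))$. By the LOP property, $(x,f(x)-\varepsilon)$ would belong to $\operatorname{epi}f$ for some $\varepsilon>0$, which is absurd. Hence $T_1(P)\ne\emptyset$. $\square$

**Example 3.2.** Let $f(x)=|x|$ on $\mathbb R$. The system $\{tx-x_2\le0,\ t\in[-1,1]\}$ is a LOP representation of $f$, but $T_1(0)=[-1,1]$ is infinite. The same function shows the role of the strict inequality in (1). With $z_0=(0,0)$, the system $\Sigma_r$ may contain the redundant inequality $x/(r+1)-x_2\le0$. All these inequalities are valid on $\operatorname{epi}f$ and active at the origin, and (1) discards them for $r\geq2$.

The converse in [2] is stated under the following condition.

**(H)** *For every $x\in(\operatorname{rbd}\operatorname{dom}f)\cap\operatorname{dom}f$ there is a polytope $P$ with $x\in P\subset\operatorname{dom}f$ and $D_P(x)=D_{\operatorname{dom}f}(x)$.*

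Part (i) of the next lemma, with its argument, comes from [2, Lemma 2.7]; it serves only for the final corollary. Part (ii) is a standard passage from local to global polyhedrality by compactness, in the spirit of [6] and [5, Lemma 4.7].

**Lemma 3.3.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper lsc convex function.*

(i) *If $f$ is quasipolyhedral, then* (H) *holds.*

(ii) *If* (H) *holds, then every compact set $K\subset\operatorname{dom}f$ is contained in a polytope $P\subset\operatorname{dom}f$.*

**Proof.** (i) Given $x\in\operatorname{dom}f$, intersect $\operatorname{epi}f$ with a closed cube centered at $(x,f(x))$, and let $P$ be the projection of this polytope onto $\mathbb R^n$. Then $P$ is a polytope and $x\in P\subset\operatorname{dom}f$. For any $y\in\operatorname{dom}f$, an initial part of the segment from $(x,f(x))$ to $(y,f(y))$ lies in both the cube and $\operatorname{epi}f$, so $y-x\in D_P(x)$. Hence $D_P(x)=D_{\operatorname{dom}f}(x)$.

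(ii) We first find, for each $x\in\operatorname{dom}f$, a closed cube $V_x$ centered at $x$ such that $V_x\cap\operatorname{dom}f$ is a polytope. If $x\in\operatorname{rint}\operatorname{dom}f$, any small cube will do, since then $V_x\cap\operatorname{dom}f=V_x\cap\operatorname{aff}\operatorname{dom}f$.

Otherwise, let $P_x$ be the polytope given by (H), and describe it by a finite system. Take $V_x$ so small that the inequalities not active at $x$ hold throughout $V_x$. Each $y\in\operatorname{dom}f$ satisfies the active ones, because $y-x\in D_{\operatorname{dom}f}(x)=D_{P_x}(x)$. Thus $V_x\cap\operatorname{dom}f=V_x\cap P_x$, which is a polytope.

By compactness, finitely many of the cubes $V_x$ cover $K$. Let $P$ be the convex hull of the union of the corresponding polytopes $V_x\cap\operatorname{dom}f$. Then $P$ is a polytope and $K\subset P\subset\operatorname{dom}f$. $\square$

The following statement is [2, Th. 3.4].

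**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper lsc convex function satisfying* (H). *Suppose that $f$ has a representation (3) such that $T_1(P)$ is non-empty and finite for every non-empty polytope $P\subset\operatorname{dom}f$. Then $f$ is quasipolyhedral.*

**Proof.** Let $Q\subset\mathbb R^{n+1}$ be a polytope meeting $\operatorname{epi}f$. The set $Q\cap\operatorname{epi}f$ is compact, so by Lemma 3.3(ii) its projection onto $\mathbb R^n$ lies in a polytope $P\subset\operatorname{dom}f$. Every index in $T_1$ gives an affine minorant of $f$, and $T_1(x)\neq\emptyset$ for $x\in P$, since $\{x\}$ is a polytope. Therefore

$$f(x)=\max\{\langle a_t,x\rangle-b_t\mid t\in T_1(P)\}\qquad\text{for all }x\in P.$$

It follows that

$$Q\cap\operatorname{epi}f=\{(x,\alpha)\in Q\mid x\in P,\ \ \langle a_t,x\rangle-\alpha\le b_t\text{ for all }t\in T_1(P)\}.$$

This set is bounded and is defined by finitely many linear inequalities, so it is a polytope. $\square$

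**Corollary 3.5.** *A proper lsc convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasipolyhedral if and only if it satisfies* (H) *and has a representation such that $T_1(P)$ is non-empty and finite for every non-empty polytope $P\subset\operatorname{dom}f$. In that case the representation can be chosen to be LOP, with $T_1(K)$ and $T_2(K)$ finite for every compact set $K\subset\operatorname{dom}f$.*

**Proof.** The equivalence follows from Theorem 3.1, Lemma 3.3(i) and Theorem 3.4. For the last assertion, take the representation of Theorem 3.1 and enclose $K$ in a polytope contained in $\operatorname{dom}f$, by Lemma 3.3(ii). $\square$
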